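\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\newcommand{\Proof}{\par\noindent\underline{Proof:}\ }

\title{Recycling the Adjoint: A Sharp Law for Storage, Depth and Accuracy
of Complex-Linear Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much recycled data can replace products with $A^H$ for a
complex $N\times N$ matrix with $\|A\|\le1$. The methods considered perform
$k$ cycles. Each cycle consists of any number of simultaneous products with
$A$ and of arbitrary complex-linear operations fixed by the data.

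For a sufficiently small root-mean-square error $\varepsilon$ and
$\varepsilon^{-2}\le k\le\sqrt N$, we prove that
$\Theta\big(N^2/(k\varepsilon^2)\big)$ stored bits are necessary and
sufficient. The same law holds for well-conditioned least-squares problems,
up to a factor $\log^3(1/\varepsilon)$.

The lower bound rests on a large deviation inequality for the approximation
of complex conjugation by polynomials, which needs no bound on their
coefficients. The upper bound comes from a method that uses one small table
at $k$ different positions of a matrix product.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 65F10, 65F20, 68Q17, 32U05.

\noindent\textbf{Key words.} Recycling, transpose-free methods, least squares,
SRIDR, lower bounds, plurisubharmonic functions.

\section{Introduction}
We consider sequences of least-squares problems
\begin{align}
 \min_x\ \|A\,x-b^{(\iota)}\|\,,\qquad \iota=1,2,\dots, \label{eq:seq}
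\end{align}
with one complex matrix $A$, together with the more basic task of evaluating
$A^Hb^{(\iota)}$. The matrix is given by a routine $v\mapsto Av$, and no
routine for $A^H$ is available. This is typical when $A$ is the linearization
of a simulation code. Since $A$ does not change, a limited amount of data
about it may be kept from one right-hand side to the next.

\subsection{Recycling without the Adjoint}
Induced dimension reduction (IDR) methods \cite{SvG} make the residual
orthogonal to a block Krylov subspace of $A^H$, although they never multiply
by $A^H$. Neuenhofen \cite{Report,Mstab} found that these test spaces can be
recycled. His method SRIDR stores $O(s)$ columns and then removes $s$
dimensions per product with $A$. In the generic case and in exact arithmetic,
a further regular system therefore costs about $N/s$ cycles. His method
$\mathcal M(s)$stab$(\ell)$ achieves a similar count with freely chosen
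relaxations, see also \cite{NG}.

So recycled data can take over some of the work of $A^H$. We ask whether it
can deliver $A^H$ itself, and at what price.

\subsubsection{Literature Review}
Computation without the adjoint is studied in \cite{BHOT,HHT,DEM,CEMMU}. In
particular, Derezi\'nski, Epperly and Meyer \cite{DEM} prove that, without
stored data, applying the transpose of a real orthogonal matrix to constant
accuracy takes at least $N/2$ forward products.

Trade-offs between storage and forward evaluations are classical for the
inversion of functions on finite sets. Hellman \cite{Hellman} stores the end
points of long chains of evaluations, Fiat and Naor \cite{FN} extend this to
arbitrary functions, and Oechslin \cite{Oechslin} randomizes every link of a
chain differently. Our upper bound is a linear analogue of these chains. The
idea of regenerating long bases from a few stored quantities also underlies
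the short representations of \cite{Report}.

The standard lower bound for such trade-offs is Yao's counting argument
\cite{Yao}. It relies on the part of the input that has not been queried.
It thus gives no bound on the number of cycles when a cycle may contain
arbitrarily many products.

\subsubsection{Outline}
The inverse $A^{-1}$ is a holomorphic function of $A$, whereas $A^H$ is
antiholomorphic. For fixed stored data, a complex-linear method with $k$
cycles evaluates a polynomial of degree $k$ in the entries of $A$. If the data
has $M$ bits, then one such polynomial must serve a fraction $2^{-M}$ of all
matrices. We therefore determine on how large a set a polynomial can
approximate complex conjugation.

\subsection{New Contributions}
For complex-linear methods, small $\varepsilon$ and
$\varepsilon^{-2}\le k\le\sqrt N$, we prove that the optimal storage $M$ for
the adjoint satisfies
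\[
 M\cdot k\cdot\varepsilon^2\ \asymp\ N^2
\]
with absolute constants (Theorem~\ref{thm:main}). Storage and cycles can thus
be exchanged at the same rate as in SRIDR. However, finite termination is
replaced by an error that decays only like $k^{-1/2}$. Up to a factor
$\log^3(1/\varepsilon)$, the same is true for well-conditioned problems
\eqref{eq:seq}.

The main tool is Theorem~\ref{thm:conj}, an inequality for arbitrary
polynomial maps of $\C^n$. To our knowledge it is new. Its proof combines the
idea of the monotonicity formula for complex submanifolds \cite{Lelong} with
Taylor's bound on the Monge--Amp\`ere mass \cite{Taylor}.

\subsection{Structure}
Section 2 defines the methods and states the result. Section 3 proves the
lower bound, and section 4 constructs a method that attains it. Section 5
treats least squares and adaptively chosen scalars, and compares the result
with SRIDR.

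\section{Recycling Methods of Given Depth}
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $c,C$ are
positive absolute constants whose values may change. A standard Gaussian
vector in $\C^n$ has the density $\pi^{-n}e^{-\|z\|^2}$. Arithmetic is exact,
but the stored data is a finite bit string.

\begin{Definition}[Recycling Method]\label{def:method}
A \emph{method with $M$ bits and depth $k$} is a family of matrix-valued maps
$G_\sigma$, $\sigma\in\{0,1\}^M$, whose entries are polynomials of degree at
most $k$ in the entries of $A$. It computes a target $\Phi(A)$ with
\emph{accuracy $\varepsilon$} on a class of matrices if for every $A$ in the
class there is a $\sigma=\sigma(A)$ with
\[
 \|G_\sigma(A)-\Phi(A)\|_F\le\varepsilon\sqrt N\,.
\]
\end{Definition}
The answer to a right-hand side $b$ is $G_\sigma(A)b$. For standard Gaussian
$b$, its mean squared error is at most $\varepsilon^2N$. The effort for
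finding $\sigma(A)$ is not restricted.

The definition covers every procedure with $k$ successive cycles of
simultaneous products with $A$, provided all other operations are
complex-linear maps determined by $\sigma$. Examples of such maps are
projections with recycled vectors, stored relaxations, and preconditioners
that vary from step to step. The recycling phase of SRIDR is of this form.

\begin{Definition}[Optimal Storage]
$M_H(N,k,\varepsilon)$ is the least number of bits of a method with depth $k$
and accuracy $\varepsilon$ for $\Phi(A)=A^H$ on all $A\in\C^{N\times N}$ with
$\|A\|\le1$. The number $M_\dagger(N,k,\varepsilon)$ is defined likewise for
the pseudoinverse $\Phi(A)=A^\dagger$ on all $A\in\C^{2N\times N}$ with
singular values in $[1,\sqrt2]$.
\end{Definition}

\begin{Theorem}[Storage, Depth and Accuracy]\label{thm:main}
There are absolute constants $c,C,\varepsilon_0>0$ such that the following
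holds for $N\ge2$, $k\ge1$ and $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item[(i)] $M_H\ \ge\ \dfrac{c\,N^2}{1+k\varepsilon^2}-3$.
\item[(ii)] If $k\le\sqrt N$, then $M_H\le\dfrac{C\,N^2}{k\varepsilon^2}$.
 This is attained by a method that accesses $A$ only through at most
 $Ck^3/\varepsilon^2$ products per right-hand side.
\item[(iii)] If $\varepsilon^{-2}\le k\le\sqrt N$, then
 \[
  \frac{c\,N^2}{k\varepsilon^2\log^3(1/\varepsilon)}-3\ \le\ M_\dagger\ \le\
  \frac{C\,N^2}{k\varepsilon^2}\,.
 \]
\end{enumerate}
\end{Theorem}

\begin{Remark}[Scope]
The lower bounds assume no numerical stability. They even permit products
with $A^T$ and access to single entries of $A$. They do require complex
matrices and polynomial dependence on $A$. Some restriction of this kind is
needed in a statement about depth alone, because $N$ simultaneous products
followed by a conjugation yield $A^H$.
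\end{Remark}

\section{Polynomials and Complex Conjugation}
This section proves the following inequality and deduces
Theorem~\ref{thm:main}(i).

\begin{Theorem}[Conjugation Inequality]\label{thm:conj}
Let $g:\C^n\to\C^n$ be a polynomial map of degree at most $k$, let
$0<\varepsilon\le1/16$, and let $z$ be standard Gaussian. Then
\[
 \Prob\Big(\|g(z)-\bar z\|^2\le\varepsilon^2n,\ \ \|z\|^2\le2n\Big)
 \le2\exp\Big(-\frac{c\,n}{1+k\varepsilon^2}\Big)\,.
\]
\end{Theorem}

\subsection{Geometric Idea}
For $0<\lambda\le1$ the graph of $\lambda g$ is a complex submanifold, hence
a minimal surface. We measure the volume of the part of it where
$g\approx\bar z$. Minimality forces this volume to grow by a factor
$e^{c\lambda n}$ when the tolerance is relaxed by a constant factor. The
degree of $g$ limits the volume to $e^{C\lambda^2(1+k\varepsilon^2)n}$. For a
suitable $\lambda$, the original part must therefore be exponentially small.

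\paragraph{Notation}
Let $\partial_i,\bar\partial_j$ be the Wirtinger derivatives. For a real
function $\varphi$ we write $\partial\varphi=(\partial_i\varphi)_i$ and
$\cL\varphi=(\partial_i\bar\partial_j\varphi)_{ij}$. A smooth $\varphi$ is
plurisubharmonic (psh) iff $\cL\varphi\succeq0$. With the Jacobian
$J=(\partial_ig_l)_{li}$ we set
\begin{align*}
 \rho&:=\varepsilon\sqrt n\,,& r&:=g(z)-\bar z\,,&
 F&:=\|r\|^2+\varepsilon^2\|z\|^2\,,\\
 \cR&:=\{F\le4\rho^2\}\,,& \Omega&:=I+\lambda^2J^T\bar J\,,&
 D&:=\det\Omega\ \ge1\,.
\end{align*}
The set $\cR$ is compact, and on it
\begin{align}
 \|r\|\le2\rho\,,\qquad\|z\|\le2\sqrt n\,.\label{eq:onR}
\end{align}
The event in Theorem~\ref{thm:conj} is contained in $\{F\le3\rho^2\}$.

\subsection{The Degree Limits the Volume}
We use Taylor's theorem \cite{Taylor}, see also \cite[sec.~5.6]{Klimek}: if
$\varphi$ is psh and locally bounded on $\C^n$, and
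$\varphi\le a\log(1+\|z\|^2)+\mathrm{const}$, then its Monge--Amp\`ere measure
has total mass at most $\pi^na^n/n!$. Here the measure is normalized to have
the density $\det\cL\varphi$ wherever $\varphi$ is smooth.

\begin{Lemma}[Gaussian Mass]\label{lem:mass}
Let $U$ be smooth and psh with $U\le d\log(1+\|z\|^2)+\mathrm{const}$. Then
$\E\det(I+\tau\cL U)\le e^{\tau d}$ for all $\tau\ge0$.
\end{Lemma}
\Proof For $t>0$ let $\varphi_t=\|z\|^2$ where $\|z\|^2\le t$, and
$\varphi_t=t+t\log(\|z\|^2/t)$ elsewhere. This is a convex increasing function
of $\log\|z\|^2$, hence psh. Taylor's theorem for $\varphi_t+\tau U$ gives
\[
 \int_{\|z\|^2<t}\det(I+\tau\cL U)\le\frac{\pi^n(t+\tau d)^n}{n!}\,.
\]
Multiply by $\pi^{-n}e^{-t}$ and integrate over $t>0$. The left side becomes
the expectation, and the right side is at most $e^{\tau d}$. q.e.d.

\begin{Lemma}[Volume Bound]\label{lem:vol}
There is an absolute constant $C_1\ge1$ with
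\[
 \E[D\,1_\cR]\le\exp\big(C_1\lambda^2n\,(1+k\varepsilon^2)\big)\,.
\]
\end{Lemma}
\Proof Fix a smooth real function $\theta$ that equals $1$ on $(-\infty,4]$
and $0$ on $[5,\infty)$. Put
\[
 f:=g-\theta(\|z\|^2/n)\,\bar z\,,\qquad Q:=\|f\|^2\,.
\]
Restrict to a complex line $t\mapsto z+tv$ with $\|v\|=1$, and let
\[
 \alpha:=\|\partial_tf\|\,,\qquad\beta:=\|\bar\partial_tf\|\,,\qquad
 \gamma:=\|\partial_t\bar\partial_tf\|\,.
\]
Since $g$ is holomorphic, it contributes to neither $\beta$ nor $\gamma$. Thus
$\beta\le C$ and $\gamma\le C/\sqrt n$, and both vanish for $\|z\|^2\ge5n$.
We have
\[
 |\partial_tQ|\le\sqrt Q\,(\alpha+\beta)\,,\qquad
 \partial_t\bar\partial_tQ\ge\alpha^2+\beta^2-2\gamma\sqrt Q\,.
\]
Using $2Q\alpha\beta\le\rho^2\alpha^2/2+2Q^2\beta^2/\rho^2$ and
$2\rho\sqrt Q\le\rho^2+Q$, we obtain
\begin{align*}
 \partial_t\bar\partial_t\log(\rho^2+Q)
 &\ge\frac{\rho^2\alpha^2-2Q\alpha\beta}{(\rho^2+Q)^2}
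      -\frac{2\gamma\sqrt Q}{\rho^2+Q}\\
 &\ge\frac{\rho^2\alpha^2}{2(\rho^2+Q)^2}
      -\frac{2\beta^2}{\rho^2}-\frac\gamma\rho\,.
\end{align*}
As $\rho\le\sqrt n$, the two subtracted terms add up to at most $C_0/\rho^2$
for an absolute constant $C_0$. They occur only where $\|z\|^2\le5n$, and there
\[
 \cL\log(n+\|z\|^2)\succeq\frac{n}{(n+\|z\|^2)^2}\,I\succeq\frac1{36n}\,I\,.
\]
Hence
\[
 U:=\log(\rho^2+Q)+36\,C_0\,\varepsilon^{-2}\log(n+\|z\|^2)
\]
is psh on $\C^n$. It satisfies the growth condition of Lemma~\ref{lem:mass}
with $d=k+36C_0\varepsilon^{-2}$.

On $\cR$ we have $Q\le4\rho^2$ and $\alpha=\|Jv\|$, so that
$\cL U\succeq J^T\bar J/(50\rho^2)$. Therefore
$D\le\det(I+\tau\cL U)$ on $\cR$ for $\tau=50\lambda^2\varepsilon^2n$, and
Lemma~\ref{lem:mass} gives the claim. q.e.d.

\subsection{Holomorphy Forces the Volume to Grow}

\begin{Lemma}[Volume Growth]\label{lem:grow}
$\Prob(F\le3\rho^2)\le2\,e^{-\lambda n/80}\;\E[D\,1_\cR]$.
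\end{Lemma}
\Proof Put $p:=J^T\bar r$ and $X:=\lambda^2p-r$. Since $g$ and $J$ are
holomorphic,
\[
 \bar\partial_jX_i=\Omega_{ij}\,,\qquad
 \partial F=p-r+\varepsilon^2\bar z\,.
\]
So $\Omega$ is the Jacobian of $X$ with respect to the commuting derivations
$\bar\partial_j$. By Piola's identity its cofactors are divergence-free, i.e.
$\sum_j\bar\partial_j\big(D\,(\Omega^{-1})_{ji}\big)=0$ for each $i$. For every
real Lipschitz function $\psi$ with compact support this gives
\[
 0=\int\sum_{i,j}\bar\partial_j\big(D\,(\Omega^{-1})_{ji}X_i\,\psi\big)
  =\int D\,\big(n\,\psi+(\partial\psi)^H\Omega^{-1}X\big)\,.
\]
We choose $\psi=\chi(F)\,e^{-\|z\|^2}$, where
\[
 \chi(t):=\max\big\{e^{a(4\rho^2-t)}-1,\ 0\big\}\,,\qquad
 a:=\frac{\lambda n}{80\rho^2}\,.
\]
With $\chi,\chi'$ evaluated at $F$, the identity becomes
\begin{align}
 n\,\E[D\chi]=\E\big[D\chi\;\bar z^H\Omega^{-1}X\big]
 -\E\big[D\chi'\;(\partial F)^H\Omega^{-1}X\big]\,.\label{eq:stein}
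\end{align}

Let $|w|_\Omega^2:=w^H\Omega^{-1}w$. Then $|w|_\Omega\le\|w\|$. Moreover
$|p|_\Omega\le\|r\|/\lambda$, because
$K^H(I+\lambda^2KK^H)^{-1}K\preceq\lambda^{-2}I$ for $K=J^T$. From
\eqref{eq:onR} we get on $\cR$
\[
 |X|_\Omega\le4\rho\,,\qquad|\bar z|_\Omega\le2\sqrt n\,,\qquad
 |\partial F|_\Omega\le\frac{2\rho}\lambda+2\rho+2\varepsilon\rho
 \le\frac{5\rho}\lambda\,.
\]
By the Cauchy--Schwarz inequality, the first term on the right of
\eqref{eq:stein} has modulus at most
$8\varepsilon n\,\E[D\chi]\le\frac n2\E[D\chi]$. Since
$|\chi'|\le a(\chi+1_\cR)$, the second has modulus at most
\[
 \frac{20\rho^2a}{\lambda}\,\E[D(\chi+1_\cR)]=\frac n4\,\E[D(\chi+1_\cR)]\,.
\]
Consequently $\E[D\chi]\le\E[D1_\cR]$. On $\{F\le3\rho^2\}$ we have
$D(\chi+1_\cR)\ge e^{a\rho^2}=e^{\lambda n/80}$, and the claim follows. q.e.d.

\medskip
\noindent\underline{Proof of Theorem~\ref{thm:conj}:}\
Take $\lambda=1/\big(160\,C_1(1+k\varepsilon^2)\big)$. Lemmas \ref{lem:vol}
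and \ref{lem:grow} bound the probability by $2e^{-\lambda n/160}$. q.e.d.

\subsection{Application to Recycling Methods}
\underline{Proof of Theorem~\ref{thm:main}(i):}\
We prove it for all $\varepsilon\le1/100$. Let $n=N^2$, let
$Z\in\C^{N\times N}$ be standard Gaussian, and put $A=Z/(6\sqrt N)$.

A real $N\times N$ matrix with independent standard normal entries has
expected norm at most $2\sqrt N$ \cite[Theorem II.13]{DS}. Hence
$\E\|Z\|\le2\sqrt{2N}$, and $\|A\|\le1$ holds with probability at least $1/2$.
By Chebyshev's inequality, $\|Z\|_F^2>2n$ has probability at most
$1/n\le1/4$.

Given a method with $M$ bits, define the polynomial maps
\[
 g_\sigma(Z):=6\sqrt N\;G_\sigma\big(Z/(6\sqrt N)\big)^T\,.
\]
Whenever $\|A\|\le1$, some $\sigma$ satisfies
$\|g_\sigma(Z)-\bar Z\|_F\le6\varepsilon\sqrt n$. Theorem~\ref{thm:conj} and a
union bound over $\sigma$ yield
\[
 \frac14\le2^M\cdot2\exp\Big(-\frac{c\,n}{1+36k\varepsilon^2}\Big)\,.
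\]
Taking logarithms completes the proof. q.e.d.

\section{The Chain Method}
We prove the following statement. Its case $R=I$ is
Theorem~\ref{thm:main}(ii).

\begin{Theorem}[Recycled Adjoint]\label{thm:chain}
Let $N\ge2$, $1\le k\le\sqrt N$ and $0<\varepsilon\le1$. There is a method
with at most $CN^2/(k\varepsilon^2)$ bits that performs at most
$Ck^3/\varepsilon^2$ products in $k-1$ cycles and has the following property.
For every $A\in\C^{N\times N}$ with $\|A\|\le1$ and every matrix $R$ with $N$
rows, some $\sigma$ satisfies
\[
 \|(G_\sigma(A)-A^H)\,R\|_F\le\varepsilon\,\|R\|_F\,.
\]
\end{Theorem}

\subsection{One Chain}
\paragraph{Construction}
After padding with zeros, $N$ is a power of two. We write
$\ntr=\frac1N\operatorname{tr}$ and set
\[
 B:=\frac{A+2I}{\nu}\,,\qquad\nu:=\frac{\|A+2I\|_F}{\sqrt N}\in[1,3]\,.
\]
Then $\ntr(B^HB)=1$ and $\|B\|\le3$. Let $m=\lceil N/k\rceil$, and let $\Pi$
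be $N/m$ times the projector onto the first $m$ coordinates. Thus
$\ntr\,\Pi=1$ and $\ntr\,\Pi^2\le k$.

Draw independent Haar unitaries $U_0,\dots,U_k$ and form the \emph{chain}
\[
 Z:=U_k\,B\,U_{k-1}\,B\cdots B\,U_0\,.
\]
Its leading $m\times m$ block is the \emph{table}. For $j=1,\dots,k$ we cut
the chain at the $j$th factor $B$:
\[
 Z=L_j\,B\,F_j\,,\qquad L_j:=U_kB\cdots BU_j\,,\qquad
 F_j:=U_{j-1}B\cdots BU_0\,.
\]
The operator
\begin{align}
 X_j:=F_j\,\Pi Z^H\Pi\,L_j=S_j\,B^H\,T_j\,,\qquad
 S_j:=F_j\Pi F_j^H\,,\quad T_j:=L_j^H\Pi L_j\,,\label{eq:Xj}
\end{align}
can be applied to a vector by means of the table and $k-1$ products with $A$.
We put $X:=\frac1k\sum_{j=1}^kX_j$.

\paragraph{Intuition}
The factors $S_j$ and $T_j$ are independent and have mean $I$. So each $X_j$
is a noisy copy of $B^H$. We show below that the $k$ cuts are only weakly
correlated. One table is therefore worth about $k$ independent sketches of
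its size.

\subsection{Properties of Chains}
We call a random positive semidefinite matrix $P$ \emph{invariant} if its law
is unchanged by unitary similarity. In this case Schur's lemma gives, for
every fixed matrix $E$,
\begin{align}
 \E[PEP]=a\,E+a'\,\ntr(E)\,I\,.\label{eq:schur}
\end{align}
Taking $E=I$ shows $a+a'=\E\,\ntr P^2$. Summing the $(i,j)$ entries for
$E=e_ie_j^H$ shows $a+a'/N^2=\E(\ntr P)^2$. Since
$(\ntr P)^2\le\ntr P^2\le N(\ntr P)^2$, it follows that
\begin{align}
 0\le a\le\E(\ntr P)^2\,,\qquad0\le a'\le\E\,\ntr P^2\,.\label{eq:coef}
\end{align}
Also $\E\|Pv\|^2=\|v\|^2\,\E\,\ntr P^2$ for every fixed vector $v$.

\begin{Lemma}[Moments of a Chain]\label{lem:mom}
Let $Y=U_tB\cdots BU_0$ with $0\le t\le k$.
\begin{enumerate}
\item[(a)] For fixed unit vectors $u,v$ we have $\E\|Yv\|^2=1$,
 $\E\|Yv\|^4\le C$ and $\E|u^HYv|^4\le C/N^2$.
\item[(b)] Let $\Lambda\succeq0$ be fixed with $\ntr\Lambda=1$. Then
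 $P=Y\Lambda Y^H$ is invariant, $\E P=I$, $\E(\ntr P)^2\le C$ and
 $\E\,\ntr P^2\le\ntr\Lambda^2+Ck$.
\end{enumerate}
The same holds with $Y^H$ in place of $Y$.
\end{Lemma}
\Proof Let $\Gamma=B^HB$, so $\ntr\Gamma=1$ and $\ntr\Gamma^2\le9$. For $w$
uniform on the unit sphere we have $\E\,w^H\Gamma w=1$ and
\[
 \E(w^H\Gamma w)^2=\frac{N^2+\operatorname{tr}\Gamma^2}{N(N+1)}\le1+\frac8N\,,
 \qquad\E|u^Hw|^4=\frac2{N(N+1)}\,.
\]
Conditioning on one factor after the other gives (a), because
$(1+8/N)^k\le e^8$.

In (b), invariance is due to the factor $U_t$. The number $\ntr P$ is a convex
combination of terms $\|Yv\|^2$. So (a) gives $\E P=I$ and
$\E(\ntr P)^2\le C$. Appending one more link replaces $\E\,\ntr P^2=a+a'$ by
\[
 \E\,\ntr(\Gamma P\Gamma P)=a\,\ntr\Gamma^2+a'\le\E\,\ntr P^2+8a\,,
\]
and $a\le C$ by \eqref{eq:coef}. Induction on $t$ proves (b). Finally, $Y^H$
is a chain for $B^H$. q.e.d.

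\begin{Lemma}[Variance of a Chain]\label{lem:var}
We have $\E X=B^H$, and $\E\|Xb\|^2\le Ck$ for every fixed unit vector $b$.
\end{Lemma}
\Proof By \eqref{eq:Xj}, independence and Lemma~\ref{lem:mom}(b),
\[
 \E X_j=B^H\,,\qquad
 \E\|X_jb\|^2\le9\;\E\,\ntr S_j^2\cdot\E\,\ntr T_j^2\le Ck^2\,.
\]
It therefore suffices to show $|\E\,(X_ib)^HX_jb|\le Ck$ for $i<j$.

Put $S=S_i$, $T=T_j$ and $Y=U_{j-1}B\cdots BU_i$. These three matrices are
independent, and $F_j=YBF_i$, $L_i=L_jBY$. With $E:=YB$, $W:=BYB$ and
$y:=BYb$ we get
\[
 X_ib=SW^HT\,y\,,\qquad X_jb=E\,SW^HT\,b\,,
\]
so that $(X_ib)^HX_jb=y^H\,TW\,(SES)\,W^HT\,b$.

We average over $S$ and then over $T$ by \eqref{eq:schur}. Call the
coefficients $a_S,a_S'$ and $a_T,a_T'$. By \eqref{eq:coef} and
Lemma~\ref{lem:mom}, $a_S,a_T\le C$ and $a_S',a_T'\le Ck$. The result is
\begin{align}
 \begin{split}
 &a_Sa_T\,(W^Hy)^H(EW^Hb)\ +\ a_S'a_T\,\ntr(E)\;y^HWW^Hb\\
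 &\quad+\ a_Sa_T'\,\ntr(EW^HW)\;y^Hb\ +\
 a_S'a_T'\,\ntr(E)\,\ntr(W^HW)\;y^Hb\,.
 \end{split}\label{eq:four}
\end{align}
Observe that
\[
 W^Hy=B^H(Y^HB^HBY)\,b\,,\qquad EW^Hb=(YBB^HY^H)\,B^Hb\,,\qquad W=BE\,.
\]
Lemma~\ref{lem:mom}, with $\Lambda=B^HB$ and $\Lambda=BB^H$, now gives the
following bounds with respect to the random matrix $Y$:
\begin{itemize}
\item $\|W^Hy\|$, $\|EW^Hb\|$, $\|WW^Hb\|$ and $\big(\ntr\,(W^HW)^2\big)^{1/2}$
 have $L^2$ norm at most $C\sqrt k$;
\item $\|y\|$, $(\ntr\,E^HE)^{1/2}$ and $(\ntr\,W^HW)^{1/2}$ have $L^4$ norm
 at most $C$;
\item $y^Hb$ and $\ntr E=\frac1N\sum_le_l^HY(Be_l)$ have $L^4$ norm at most
 $C/\sqrt N$.
\end{itemize}
By the Cauchy--Schwarz inequality for the trace and H\"older's inequality, the
expected moduli of the four terms in \eqref{eq:four} are at most
\[
 Ck\,,\qquad Ck\sqrt{k/N}\,,\qquad Ck\sqrt{k/N}\,,\qquad Ck^2/N\,.
\]
Each of these is at most $Ck$. q.e.d.

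\subsection{Storing a Chain}
We round the real and imaginary part of each table entry to one of the two
neighbouring multiples of $N^{-1/2}$. The roundings are independent and
unbiased. Let $\tilde X$ be the operator $X$ with the rounded table.

\begin{Lemma}[Finite Storage]\label{lem:bits}
Let the $U_t$ be drawn uniformly from the Clifford group instead of the
unitary group. Then $\E\tilde X=B^H$, and $\E\|\tilde Xb\|^2\le Ck$ for every
fixed unit vector $b$. The $U_t$ and the rounded table can be encoded with an
expected number of at most $CN^2/k^2$ bits.
\end{Lemma}
\Proof First let the $U_t$ be Haar distributed. Given the $U_t$, the rounding
errors of the entries are independent, centred, and have variance at most
$1/N$. Hence
\[
 \E\|(\tilde X-X)b\|^2\le\frac{N^3}{m^4}\sum_{p,q\le m}\E\|w_{pq}\|^2\,,
 \qquad w_{pq}:=\frac1k\sum_{j=1}^kF_je_q\,(e_p^HL_jb)\,.
\]
In the expansion of $k^2\,\E\|w_{pq}\|^2$ each diagonal term equals $1/N$. For
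$i<j$, the number $(F_ie_q)^HF_je_q=(F_ie_q)^HYB\,(F_ie_q)$ has $L^2$ norm at
most $C/\sqrt N$ by Lemma~\ref{lem:mom}(a). The two scalar factors have $L^4$
norm at most $C/\sqrt N$. Since $k\le\sqrt N$,
\[
 \E\|w_{pq}\|^2\le\frac1{kN}+\frac{C}{N^{3/2}}\le\frac C{kN}\,.
\]
So rounding adds at most $C(N/m)^2/k\le Ck$ to the bound of
Lemma~\ref{lem:var}.

Each table entry has mean square $1/N$. A signed unary code for the rounded
entries thus has expected length $O(m^2)$.

It remains to change the distribution of the $U_t$. The quantities $X$,
$\|Xb\|^2$, $\|w_{pq}\|^2$ and $|Z_{pq}|^2$ have bidegree $(1,1)$ or $(2,2)$
in each pair $(U_t,\bar U_t)$. The Clifford group is a unitary $2$-design
\cite{DCEL}, i.e. such polynomials have the same mean on it as on the unitary
group. Scalar phases of the $U_t$ do not affect these quantities, so we fix
one representative for each element. It is described by $O(\log^2N)$ bits
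\cite{AG}. Since $m^2\ge N$, the $k+1$ unitaries need $O(m^2)$ bits. Finally
$m\le2N/k$. q.e.d.

\subsection{The Algorithm}
The recycled data consists of $K=\lceil Ck/\varepsilon^2\rceil$ independent
chains and one scalar. For a right-hand side $b$ the method does the
following.
\begin{enumerate}
\item For every chain and every cut $j$, compute $L_jb$, apply the rounded
 matrix $\Pi Z^H\Pi$, and apply $F_j$.
\item Let $\hat Xb$ be the average of these $Kk$ vectors.
\item Return $Gb:=\nu\hat Xb-2b$.
\end{enumerate}

\noindent\underline{Proof of Theorem~\ref{thm:chain}:}\
The $Kk$ computations in step 1 can run side by side. They take $k-1$ cycles
and $Kk(k-1)$ products. By Lemma~\ref{lem:bits}, $\E G=A^H$, and for a
sufficiently large constant in $K$,
\[
 \E\|(G-A^H)R\|_F^2\le\frac{Ck}{K}\,\|R\|_F^2
 \le\frac{\varepsilon^2}{16}\,\|R\|_F^2\,.
\]
By Markov's inequality some outcome has both an error of at most
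$\frac\varepsilon2\|R\|_F$ and a code length of
$O(KN^2/k^2)=O(N^2/(k\varepsilon^2))$. We store this outcome.

For fixed tables, $\hat X$ is homogeneous of degree $k-1$ in $B$. Thus $\nu$
enters $G$ only through the factor $\nu^{2-k}\in[3^{-k},3]$. We store this
factor with relative error $\varepsilon/10$, which takes
$O(\log(2k/\varepsilon))$ bits. The error grows by at most
$\frac\varepsilon{10}(3+\frac\varepsilon2)\|R\|_F\le\frac\varepsilon2\|R\|_F$.
For fixed data, $G$ is a polynomial of degree at most $k-1$ in $A$. q.e.d.

\section{Consequences for Sequences of Problems}

\subsection{Least Squares}
\underline{Proof of Theorem~\ref{thm:main}(iii):}

\paragraph{Lower bound}
Let $A\in\C^{N\times N}$ with $\|A\|\le1$, and let $0<t\le1$. The matrix
\[
 A_t:=\begin{pmatrix}I\\ \sqrt t\,A\end{pmatrix}
\]
has its singular values in $[1,\sqrt2]$. The second block of $A_t^\dagger$ is
$\sqrt t\,f(t)$, where $f(t):=(I+tA^HA)^{-1}A^H$. A least-squares method thus
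gives $f(t)$ with accuracy $\varepsilon/\sqrt t$, as a polynomial of degree at
most $k$ in $A$.

We extrapolate to $f(0)=A^H$ from the $q=\lceil\log(1/\varepsilon)\rceil$
Chebyshev nodes
\[
 t_i=\sin^2\phi_i\,,\qquad\phi_i=\frac{(2i-1)\pi}{4q}\,,\qquad i=1,\dots,q\,.
\]
Since $\|f^{(q)}\|\le q!$ on $[0,1]$, the extrapolation error in the spectral
norm is at most $\prod_it_i=2\cdot4^{-q}\le\varepsilon$. The Lagrange weights
at $0$ satisfy $|\ell_i|=\cot(\phi_i)/q$. With $\sin\phi_i\ge(2i-1)/(2q)$ we get
\[
 \sum_i\frac{|\ell_i|}{\sqrt{t_i}}\le\frac1q\sum_i\frac{4q^2}{(2i-1)^2}\le5q\,.
\]
Storing the data for all $q$ matrices $A_{t_i}$ therefore shows
\[
 M_H(N,k,6q\varepsilon)\le q\cdot M_\dagger(N,k,\varepsilon)\,.
\]
For small $\varepsilon_0$ we have $6q\varepsilon\le1/100$. The bound of
section 3.4 and $k\varepsilon^2\ge1$ now give the claim.

\paragraph{Upper bound}
Let $A\in\C^{2N\times N}$ have its singular values in $[1,\sqrt2]$. Put
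\[
 q:=\Big\lceil\frac{\log(3/\varepsilon)}{\log(5/3)}\Big\rceil\,,\qquad
 k_l:=\Big\lceil\frac k{10}\Big(\frac45\Big)^l\Big\rceil\,,\qquad
 \varepsilon_l:=\frac\varepsilon8\Big(\frac54\Big)^l\,.
\]
For small $\varepsilon_0$ we have $q\le k/2$, and $\varepsilon_l\le0.07$ for
$l<q$. Starting from $V=0$, we perform for $l=q-1,\dots,0$ the update
\[
 R:=I-AV\,,\qquad V:=V+\tfrac12\,G_l\,R\,.
\]
Here $G_l$ is obtained from Theorem~\ref{thm:chain} for the square matrix
$[A,0]/\sqrt2$, with parameters $k_l,\varepsilon_l$ and the current $R$, by
keeping the first $N$ rows and multiplying by $\sqrt2$. It satisfies
$\|(G_l-A^H)R\|_F\le\sqrt2\,\varepsilon_l\|R\|_F$.

Let $\Delta=V-A^\dagger$. Then $A^HR=-A^HA\,\Delta$ and
$\|R\|_F\le\sqrt N+\sqrt2\,\|\Delta\|_F$. Since $\|I-\frac12A^HA\|\le\frac12$,
the error after the update satisfies
\[
 \|\Delta_{\mathrm{new}}\|_F\le\tfrac12\|\Delta\|_F+\varepsilon_l\|R\|_F
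 \le0.6\,\|\Delta\|_F+\varepsilon_l\sqrt N\,.
\]
Initially $\|\Delta\|_F\le\sqrt N$. So the final error is at most
\[
 \Big(0.6^q+\sum_l0.6^l\varepsilon_l\Big)\sqrt N
 \le\Big(\frac\varepsilon3+\frac\varepsilon2\Big)\sqrt N\,.
\]
The depth is at most $\sum_lk_l\le k/2+q\le k$. The storage is at most
$\sum_lCN^2/(k_l\varepsilon_l^2)\le CN^2/(k\varepsilon^2)$. q.e.d.

\subsection{Scalars that Depend on the Right-Hand Side}
In Definition~\ref{def:method} all coefficients are fixed by the stored data,
as the relaxations are in SRIDR. The motivation for
$\mathcal M(s)$stab$(\ell)$ was to choose them anew for each right-hand side.
A limited amount of this freedom does not remove the lower bound.

\begin{Corollary}[Adaptive Scalars]\label{cor:adapt}
Suppose that a method with $M$ stored bits also chooses a string
$\eta\in\{0,1\}^h$ depending on $A$ and $b$, and returns
$x=G_{\sigma,\eta}(A)\,b$. Let each $G_{\sigma,\eta}$ be a polynomial of degree
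at most $k$, and let $0<\varepsilon\le1$, $L\ge0$. Assume that for every
$\|A\|\le1$ and its data $\sigma$ we have $\|G_{\sigma,\eta}(A)\|\le2^L$ for
all $\eta$, and $\E\|x-A^Hb\|^2\le\varepsilon^2N$ for standard Gaussian $b$.
Then
\[
 M+C\,(h+1)\,N\,\big(L+\log(N/\varepsilon)\big)\ \ge\ M_H(N,k,4\varepsilon)\,.
\]
\end{Corollary}
\Proof Fix $A$. By Markov's inequality and the pigeonhole principle, there is
an $\eta$ such that $E:=G_{\sigma,\eta}(A)-A^H$ satisfies
$\Prob(\|Eb\|^2\le2\varepsilon^2N)\ge2^{-h-1}$. Let $s_i$ be the singular
values of $E$, and put $t=(h+1)/(\varepsilon^2N)$. From
$\E\,e^{-t\|Eb\|^2}=\prod_i(1+ts_i^2)^{-1}$ we get
\[
 \sum_i\log(1+ts_i^2)\le3(h+1)\,.
\]
Hence at most $5(h+1)$ singular values satisfy $ts_i^2>1$, and the squares of
the others add up to at most $5\varepsilon^2N$.

Append $\eta$ to the stored data, together with the part of $E$ that belongs to
the large singular values. This part is stored in factored form with Frobenius
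error at most $\varepsilon$, which needs $O(L+\log(N/\varepsilon))$ bits per
entry. Subtracting it from $G_{\sigma,\eta}$ gives a method in the sense of
Definition~\ref{def:method} with accuracy $(\sqrt5+1)\varepsilon$. q.e.d.

\subsection{Comparison with SRIDR}
Suppose the storage holds $s$ columns with $w$ bits per entry, so $M=sNw$.
Table~\ref{tab:cmp} lists the resulting numbers of cycles.

\begin{table}[h]
\centering
\begin{tabular}{||l|l|l||}
\hline\hline
\textbf{Task} & \textbf{Recycled data} & \textbf{\#Cycles}\\ \hline
$A^{-1}b$ by SRIDR, generic case & $O(s)$ exact columns & about $N/s$\\
$A^Hb$, accuracy $\varepsilon$ & $sNw$ bits &
 $\Theta\big(N/(sw\varepsilon^2)\big)$\\
$A^\dagger b$, accuracy $\varepsilon$ & $sNw$ bits &
 the same up to $\log^3(1/\varepsilon)$\\
\hline\hline
\end{tabular}
\caption{The first row is from \cite{Report,Mstab}. The other two are optimal
for methods as in Definition~\ref{def:method}, with $\varepsilon\le\varepsilon_0$
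and depths between $\varepsilon^{-2}$ and $\sqrt N$.}
\label{tab:cmp}
\end{table}

A complex-linear method has depth at most its number \#MVs of products with
$A$. For the adjoint, Theorem~\ref{thm:main}(i) therefore also gives
\[
 \#\mathrm{MVs}\ \ge\ \frac1{\varepsilon^2}\Big(\frac{c\,N^2}{M+3}-1\Big)\,.
\]
With $o(N^2)$ bits and large $N$, the accuracy $N^{-1/2}$ already costs such a
method more than $N$ products.

\section{Conclusion}
For complex-linear methods we determined the storage that replaces the adjoint,
up to absolute constants, for small $\varepsilon$ and
$\varepsilon^{-2}\le k\le\sqrt N$. The same law governs well-conditioned least
squares up to a polylogarithmic factor in the accuracy. The obstruction is the
antiholomorphic dependence of $A^H$ on $A$, so our lower bound does not apply
to regular square systems.

Two questions remain open. First, we have settled the number of cycles but not
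the total number of products. For a fixed small accuracy and $M$ below a small
multiple of $N^2$, our bounds on it have the orders $N^2/M$ and $(N^2/M)^3$.
Second, the proof of the lower bound does not cover real matrices, nor methods
that conjugate vectors.

\end{document}
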